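# A short proof of the facet correspondence between the complete set packing and set partitioning polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulhões, Pessoa, Protti and Uchoa showed that the complete set packing and set partitioning polytopes on $n$ rows have the same facets, apart from a few exceptions. This note gives a short, self-contained proof. For $n\ge 3$, the packing polytope has exactly $2n$ exceptional facets, and the inequalities of its other facets induce each facet of the partitioning polytope exactly once. The proof treats all these facets together and builds no affinely independent solutions on any of them.

*Keywords:* Set packing; Set partitioning; Polyhedral combinatorics; Facets

## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of rows, and identify each non-zero binary column with a non-empty set $S\subseteq N$. A *packing* is a family of pairwise disjoint columns, and a *partition* is a packing that covers every row. The complete set packing and set partitioning polytopes are the convex hulls of their incidence vectors:

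$$CSPP_{\le}(n)=\operatorname{Conv}\Big\{\lambda\in\{0,1\}^{2^n-1}:\ \sum_{S\ni i}\lambda_S\le 1\ \ \forall i\in N\Big\},$$

$$CSPP_{=}(n)=\operatorname{Conv}\Big\{\lambda\in\{0,1\}^{2^n-1}:\ \sum_{S\ni i}\lambda_S= 1\ \ \forall i\in N\Big\}.$$

Many facets of set packing polytopes have been found since the work of Padberg [7] and Chvátal [3], while set partitioning polytopes are less well understood [1]. The complete polytopes arise in column generation, where a cut must assign a coefficient to columns that have not yet been generated. Jepsen et al. [5] used such cuts in vehicle routing, and Pecin et al. [8] computed the rank 1 facets of $CSPP_=(n)$ for $n\le5$. Bulhões et al. [2] then proved that, up to a few exceptions, the two polytopes have the same facet-inducing inequalities. They call this their main property. They also study multipliers for rank 1 facets, which are not treated here.

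The proof in [2] is prepared by a dimension count, an inequality between coefficients, a normalization algorithm, and separate proofs that particular inequalities induce facets of $CSPP_=(n)$. Another possible route starts from Chvátal's theorem on clique cutsets [3], which applies because the columns meeting a singleton column form a clique of the intersection graph. That theorem yields description (2) below, after which the facets must still be matched.

This note gives a direct proof that needs none of these results (Section 2). It rests on two observations. First, adding or removing one singleton column shows that a non-exceptional facet of $CSPP_\le(n)$ involves no singleton variable. Second, for $n\ge3$, eliminating the singleton variables turns the exceptional inequalities into redundant ones, because a column with several rows that covers row $i$ excludes the column $N\setminus\{i\}$. Both directions of the correspondence then follow at once from the uniqueness of an irredundant linear description.

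The correspondence is due to [2], and the tools are classical. The exchange argument is the usual one for down-monotone polytopes (see, for instance, [4]). Unit columns are commonly read as slack variables [1], and Kaibel and Pfetsch [6] use a similar projection to transfer facets between packing and partitioning orbitopes. The contribution here is the short derivation.

The copy of [2] available to me ends within its Lemma 4. Theorem 1 below is therefore my own exact formulation of the result announced in its introduction, and the comparison above concerns that part of the paper. The formulation accounts for every facet of both polytopes when $n\ge3$, and Remark 1 settles $n\le2$.

## 2. Properties

Inequalities that differ by a positive factor are regarded as equal. The only external result needed is the following textbook fact [9, Section 8.4].

**Fact.** *A full-dimensional polytope has a unique irredundant linear description. It consists of the facet-inducing inequalities, of which there is exactly one per facet.*

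In particular, every linear description of such a polytope contains all its facet-inducing inequalities. The Fact applies to $CSPP_\le(n)$, which contains the origin and all unit vectors.

Write $\lambda=(x,y)$, where $x_S=\lambda_S$ for $|S|\ge2$ and $y_i=\lambda_{\{i\}}$ for $i\in N$, and put

$$s_i(x)=1-\sum_{S\ni i,\ |S|\ge2}x_S .$$

The constraint of row $i$ then reads $y_i\le s_i(x)$ for packings and $y_i=s_i(x)$ for partitions.

**Definition 1.** The *exceptional* inequalities are the $2n$ inequalities

$$y_i\ge0,\qquad y_i\le s_i(x),\qquad i\in N. \tag{1}$$

The set of all facet-inducing inequalities of $CSPP_\le(n)$ that are not exceptional is denoted by $\Sigma$.

**Definition 2.** For $n\ge2$, let $Q$ be the convex hull of the vectors $x$ of the packings that have no singleton column.

Lemmas 1 and 2 describe the role of the singleton columns in the two polytopes.

**Lemma 1.** *Let $\alpha^T\lambda\le\alpha_0$ belong to $\Sigma$. Then $\alpha_{\{i\}}=0$ for all $i\in N$. Unless it is a non-negativity inequality, it also has $\alpha\ge0$ and $\alpha_0>0$.*

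**Proof.** Call a packing *tight* if it satisfies the inequality at equality. The facet is the convex hull of the tight packings, and no other inequality induces it.

If the inequality is not $\lambda_S\ge0$, then some tight packing contains $S$. Removing $S$ leaves a packing, so $\alpha_S\ge0$. In particular, $\alpha_{\{i\}}\ge0$. Since the inequality is not $y_i\le s_i(x)$, some tight packing leaves row $i$ uncovered. Adding $\{i\}$ gives a packing, so $\alpha_{\{i\}}\le0$.

Finally, if the inequality is not a non-negativity inequality, we have shown that $\alpha\ge0$. As $\alpha\ne0$ and each column alone is a packing, $\alpha_0\ge\max_S\alpha_S>0$. □

**Lemma 2.** *For $n\ge2$, the polytope $Q$ is full-dimensional, it equals $\{x:(x,0)\in CSPP_\le(n)\}$, and $x\mapsto(x,s(x))$ is an affine bijection from $Q$ onto $CSPP_=(n)$.*

**Proof.** $Q$ contains the origin and all unit vectors. The equations $y=0$ define a face of $CSPP_\le(n)$, whose vertices are the packings without singletons. Completing such a packing with the singletons of its uncovered rows gives a partition, and every partition arises in this way. On incidence vectors, this completion is the injective affine map $x\mapsto(x,s(x))$, and affine maps preserve convex hulls. □

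The *reduced form* of an inequality is obtained by substituting $s(x)$ for $y$, that is, by using the row equations to cancel its singleton coefficients. An inequality and its reduced form are equivalent on $CSPP_=(n)$. We can now prove the correspondence.

**Theorem 1.** *Let $n\ge3$.*

(a) *Every member of $\Sigma$ induces a facet of $CSPP_=(n)$, and every facet of $CSPP_=(n)$ is induced by exactly one member of $\Sigma$.*

(b) *An inequality is facet-inducing for $CSPP_=(n)$ iff its reduced form is facet-inducing for $CSPP_\le(n)$.*

(c) *The $2n$ exceptional inequalities induce distinct facets of $CSPP_\le(n)$, and none of them induces a facet of $CSPP_=(n)$.*

**Proof.** The inequalities (1) are valid for $CSPP_\le(n)$, and by Lemma 1 the system $\Sigma$ involves only $x$. Hence

$$CSPP_\le(n)=\{(x,y):\ x\text{ satisfies }\Sigma,\ \ 0\le y\le s(x)\}. \tag{2}$$

Setting $y=0$ shows that $\Sigma$ and $s(x)\ge0$ together describe $Q$.

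No inequality $s_i(x)\ge0$ induces a facet of $Q$. Indeed, the column $N\setminus\{i\}$ is not a singleton, because $n\ge3$, and it meets every non-singleton column that contains $i$. So every vertex of $Q$ on the hyperplane $s_i(x)=0$ also lies on the hyperplane $x_{N\setminus\{i\}}=0$. These hyperplanes are distinct, since only the second contains the origin, and so the face has codimension at least two.

By the Fact, $\Sigma$ alone describes $Q$. No member of $\Sigma$ is implied by the others, since it is facet-inducing for $CSPP_\le(n)$ and so cannot be dropped from (2). Thus **$\Sigma$ is exactly the set of facet-inducing inequalities of $Q$**. The three statements follow.

(a) The bijection of Lemma 2 maps the facets of $Q$ to those of $CSPP_=(n)$ and leaves $x$ unchanged.

(b) By the same bijection, an inequality is facet-inducing for $CSPP_=(n)$ iff its reduced form is facet-inducing for $Q$, that is, belongs to $\Sigma$. A reduced form contains no $y$ and so is never exceptional. It therefore belongs to $\Sigma$ iff it is facet-inducing for $CSPP_\le(n)$.

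(c) For $x=0$, system (2) becomes $0\le y\le\mathbb{1}$, from which no inequality can be dropped. So none of the inequalities (1) can be dropped from (2), and they induce distinct facets of $CSPP_\le(n)$. On $CSPP_=(n)$, the inequality $y_i\le s_i(x)$ holds at equality. The inequality $y_i\ge0$ has reduced form $s_i(x)\ge0$, which induces no facet of $Q$. □

**Remark 1.** The assumption $n\ge3$ is necessary. The polytope $CSPP_\le(2)$ is a pyramid over a square, and its five facets are given by (1) and $x_N\ge0$. The polytope $CSPP_=(2)$ is a segment with facets $x_N\ge0$ and $x_N\le1$. The latter inequality induces only the apex of the pyramid, so (a) and (b) fail. For $n=1$, the packing polytope is the segment given by (1) and the partitioning polytope is a point.

**Remark 2.** For $n\ge3$, the auxiliary facts used in [2] now follow as consequences. Lemma 2 gives $\dim CSPP_=(n)=2^n-n-1$. By Theorem 1(b) and Lemma 1, each facet of $CSPP_=(n)$ is either $x_S\ge0$ or has the form $\alpha^Tx\le\alpha_0$ with $\alpha\ge0$ and $\alpha_0>0$. Every non-negativity inequality induces a facet of $CSPP_\le(n)$, so by (a) and (c), $\lambda_S\ge0$ induces a facet of $CSPP_=(n)$ iff $|S|\ge2$.
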